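# The Sixth Troll: How Closely, and for How Long, Can a Principal Component Be Followed With High Frequency Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** High frequency PCA has a limit theory for integrated eigenvalues and eigenvectors. Much less is known about the principal components themselves, the stochastic integrals that one plots and invests in. We determine how well they can be estimated and traded when $d\le n$ assets are each observed about $n$ times per unit of time, asynchronously and with noise, and loadings vary in time. With several separated pervasive factors, the minimax error is $(nd)^{-1/8}$. With one factor it is $n^{-1/8}d^{-1/2}+(nd)^{-1/4}$, up to an arbitrarily small power of $n$ in the second term. Without separation, a different obstacle appears. An eigenvector reverses its sign when the covariance matrix circles a double eigenvalue, and small circles cannot be seen in the data. For a class of stochastic volatility models whose relevant eigenvalue is almost surely simple at all times, the best relative mean squared error at horizon $T$ converges to $1-(1-e^{-\lambda})/\lambda$, where $\lambda$ is an explicit multiple of $\lim T/\log(nd)$. Consistency is thus possible if and only if $T=o(\log n)$. The continuity rule for choosing signs has twice the optimal limiting risk, and becomes optimal when stopped at the right time.

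**Keywords:** Asynchronous sampling; Eigenportfolio; Market microstructure noise; Minimax rate; Realized principal component; Winding number.

## 1. Introduction

A fund that promises to follow an index is judged by its tracking error. A fund that promises to follow a principal component (PC) has a harder job, because nobody publishes the weights.

Chen, Mykland, and Zhang (2020, henceforth CMZ) make the case for such a fund. They get past five "trolls," among them noise, asynchronicity and high dimension, and then follow five estimated PCs through eleven years of data. Their theorems, however, concern spectral functions and covariance matrices. The object they follow is a stochastic integral of a moving eigenvector against prices. How close to this integral can one get, and for how long?

The answer depends on the spectrum. Let $d$ be the number of assets and $n$ the number of trades per asset and unit of time.

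| Market | Best possible performance | Theorems |
|---|---|---|
| One pervasive factor | error $n^{-1/8}d^{-1/2}+(nd)^{-1/4}$ | 2, 3 |
| Several factors, separated eigenvalues | error $(nd)^{-1/8}$ | 1, 3 |
| Eigenvalues free to approach each other | the PC is lost after a time of order $\log(nd)$ | 4 |

The weights cannot be estimated faster than $n^{-1/8}$ in any dimension. The first two rows therefore say that a large market reveals its PCs much more accurately than its eigenvectors.

The third row is the sixth troll. To double the time for which a PC can be followed, one must square the number of observations. This applies to every procedure, including those that know the model and see the whole sample, and we find the exact limiting risk.

### 1.1. Principal Components in High Frequency Statistics

Aït-Sahalia and Xiu (2019) introduced realized PCs and proved consistency, for fixed dimension and horizon and without noise. Their central limit theorems concern time integrals of eigenvalues and eigenvectors. CMZ, R. Y. Chen (2024), and Benvenuti, Christensen, and Veliyev (2025) extend realized PCA to noisy data.

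In high dimension, Aït-Sahalia and Xiu (2017) and Pelger (2019) recover factors up to a rotation when loadings are constant. Kong (2018) uses local PCA to estimate systematic volatility. The spot covariance bounds in Section 5 of CMZ allow for noise and moving loadings, and are at best of order $n^{-1/8}$. We know of no earlier minimax result for the realized PC, nor of one on its horizon.

That several assets can share the burden of noise is visible, for fixed $d$, in the efficiency bound of Bibinger, Hautsch, Malec, and Reiß (2014). Our Lemma 3 is a nonasymptotic relative of that bound and of Gloter and Jacod (2001).

### 1.2. Eigenportfolios

Avellaneda and Lee (2010) study the first eigenportfolio as a proxy for the market. In static high-dimensional models, sample eigenvectors are systematically tilted; see Goldberg, Papanicolaou, and Shkolnik (2017) and Bernstein et al. (2026). As a result, out-of-sample PC scores are shrunk (Lee, Zou, and Wright 2010).

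Section 4 corrects this shrinkage when it moves with the loadings. The correction combines time scales along a hyperbola, a device due to Smolyak (1963) and used in functional estimation by Robins et al. (2008).

### 1.3. Signs and Collisions

An eigenvector is defined only up to sign. CMZ (Algorithm 1) use the continuity rule, under which successive estimates must have a nonnegative inner product. Damask (2020) gives another orientation method.

Three classical facts bear on any such rule.

- Double eigenvalues have codimension two among real symmetric matrices (von Neumann and Wigner 1929).
- An eigenvector changes sign on a loop around them (Herzberg and Longuet-Higgins 1963; Berry 1984).
- Planar Brownian motion misses points, but only logarithmically, and it winds rapidly when close (Spitzer 1958).

Section 6 finds the scale at which these windings become statistically invisible, and computes the risk that follows.

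### 1.4. Organization and Notation

Section 2 gives the setup. Sections 3 and 4 construct the procedures, Section 5 gives lower bounds, and Section 6 treats long horizons. Proofs are in Appendices A–E.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_p=(E|Z|^p)^{1/p}$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $d$, the horizon, or the time point. Statements hold for all large $n$.

For random quantities, $Z=O(r)$ means $\|Z\|_p\lesssim r$ for **every** finite $p$. Such orders multiply, by Hölder's inequality. An event is *rare* if its probability is $\lesssim n^{-p}$ for every $p$. If $Z=O(r)$ and $\kappa>0$, then $\{|Z|>n^\kappa r\}$ is rare. A union of polynomially many uniformly rare events is rare.

## 2. Basic Setup

### 2.1. The Model

Fix $j\le q$. Let $\max(q,2)\le d\le n$, and let the horizon $T\le n$ be a positive integer. Put
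$$N=(nd)^{1/2},\qquad\text{so that } d\le N\le n .$$
The latent cumulative returns satisfy
$$dX_t=\sigma_t(\alpha_t\,dt+dW_t),\qquad t\ge-1,$$
where $W$ is a Brownian motion, $\sigma$ is continuous and adapted, and $\alpha$ is progressively measurable. The interval $[-1,0]$ is a warm-up period.

The normalized spot covariance $C_t=\sigma_t\sigma_t^\top/d$ has eigenvalues $\ell_1(t)\ge\dots\ge\ell_d(t)$. Set $\ell_{d+1}=0$.

**Assumption 1 (Prices).** There are constants $K,K_p$ such that $|\alpha_t|\le K$, $\operatorname{tr}C_t\le K$, and
$$\|\sigma_t-\sigma_s\|_p\le K_p\sqrt{d\,|t-s|}\ \text{ for all }p,\qquad \ell_q-\ell_{q+1}\ge 1/K,\qquad \ell_{q+1}\le K/d .$$

There are thus $q$ pervasive factors. Loadings may be Itô processes, leverage is allowed, and no sparsity is imposed. The condition on $\alpha$ bounds Sharpe ratios.

**Assumption 2 (Observations).** Each asset has its own deterministic trading times in $[-1,T]$, with between one and $K$ of them in every subinterval $(s,s+1/n]$. At a trade of asset $i$ we see $Y^i_t=X^i_t+\epsilon^i_t$. The vectors $\epsilon_t$ are centered, independent across times, and independent of the latent filtration. They satisfy $\|v^\top\epsilon_t\|_p\le K_p|v|$ for all $v$ and $p$.

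Let $\mathcal G_t$ be generated by the latent filtration and the noise up to time $t$. Suppose that
$$\mathrm{gap}_t=\min_{i\ne j,\ i\le d}|\ell_i(t)-\ell_j(t)|$$
is almost surely positive on $[0,T]$. Let $\gamma_t$ be a continuous unit eigenvector for $\ell_j(t)$. The *realized PC*, and the *gain* of a strategy $w$, are
$$P_T=d^{-1/2}\int_0^T\gamma_t^\top dX_t,\qquad G_T(w)=d^{-1/2}\int_0^Tw_t^\top dX_t .$$

An *estimator* is any function of the data. A *strategy* is a square-integrable process that is predictable from the data. To fix the global sign we regard $\gamma_0$ as known. Our procedures use it only to orient their first weight vector.

Write $|v|_t=(v^\top C_tv)^{1/2}$, so that $|w_t-\gamma_t|_t$ is the tracking volatility. For $\mathcal G$-predictable $v$,
$$E\Big(d^{-1/2}\int_0^Tv_t^\top dX_t\Big)^2\lesssim E\int_0^T|v_t|_t^2\,dt\quad\text{if }T=1,\tag{1}$$
with equality for every $T$ if $\alpha=0$.

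### 2.2. Covariance Estimation at Two Speeds

Let $I$ be a left-open interval of length at least $1/n$. Move each point of $I$ to the nearest trade of asset $i$ in $I$. Let $\pi^i_I$ be the image of the uniform law under this map, and put
$$\bar Y_I^i=\int Y^i_t\,\pi^i_I(dt),\qquad \bar t^{\,i}_I=\int t\,\pi^i_I(dt).$$
Divide a *cell* of length $\Delta\ge5/n$ into equal parts $I_1,\dots,I_5$. Its inner and outer returns are
$$a^i=\sqrt{\frac\Delta d}\;\frac{\bar Y^i_{I_4}-\bar Y^i_{I_2}}{\bar t^{\,i}_{I_4}-\bar t^{\,i}_{I_2}},\qquad b^i=\frac{\bar Y^i_{I_5}-\bar Y^i_{I_1}}{\sqrt{d\Delta}} .$$
For a window $J$ divided into $m$ equal cells, define
$$\hat C_J=\frac1m\sum_{l=1}^m a_lb_l^\top .$$
We call $\hat C_J$ *slow* if $m=\lceil |J|\sqrt n\rceil$, and *fast* if $m=\lfloor |J|N/5\rfloor$. Nesting the returns removes the biases from noise and irregular times, in the spirit of the S-TSRV of Mykland, Zhang, and Chen (2019).

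**Lemma 1 (Spot covariance).** *Under Assumptions 1 and 2, let $J$ start at $s$.*

*(i) If $\hat C_J$ is slow and $|J|\ge n^{-1/2}$, then $\hat C_J-C_s=O(m^{-1/2}+|J|^{1/2})$.*

*(ii) If $\hat C_J$ is fast, $m\ge1$, and $U$ is $\mathcal G_s$-measurable with $q$ orthonormal columns, then $U^\top(\hat C_J-C_s)U=O(m^{-1/2}+|J|^{1/2})$.*

*Proof.* See Appendix A. □

### 2.3. From Weights to a Path

Let $1/h$ be an integer, $h\ge2/N$, and $t_k=kh$. Suppose weights $\hat w_k$, with $|\hat w_k|\le2$, are computed at the times $t_k$. They define a strategy $\hat w$ that holds $\hat w_k$ on $(t_k,t_{k+1}]$. They also define the estimator
$$\hat P_T=d^{-1/2}\sum_{k=0}^{T/h-1}\hat w_k^\top\big(\bar Y_{\tilde I_{k+1}}-\bar Y_{\tilde I_k}\big).\tag{2}$$
Here $\tilde I_0=(0,1/N]$, $\tilde I_{T/h}=(T-1/N,T]$, and otherwise $\tilde I_k=(t_k,t_k+h/2]$.

**Lemma 2 (Estimated and traded paths).** *Under Assumptions 1 and 2, suppose $T=1$ or $\alpha=0$. With $v_k=\hat w_k-\hat w_{k-1}$,*
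$$E\big(\hat P_T-G_T(\hat w)\big)^2\lesssim\frac1N+\sum_{k=1}^{T/h-1}\int_{t_k}^{t_{k+1}}E\Big(|v_k|_t^2+\frac{|v_k|^2}{(Nh)^2}\Big)dt .$$

*Proof.* See Appendix A. □

## 3. Several Pervasive Factors

Weight errors outside the factor space diversify away, so that space can be estimated slowly. Errors inside it do not diversify. However, factor portfolios carry little noise, and can be sampled much faster than single assets. This suggests a Rayleigh–Ritz step at a second speed.

**Algorithm 1.** Put $h=1/\lceil N^{1/2}\rceil$ and $H=n^{-1/4}$. At time $t_k$:

1. Compute the slow matrix on $(t_k-h-H,\,t_k-h]$. Let $U$ contain the top $q$ eigenvectors of its symmetric part.
2. Compute the fast matrix $\hat C$ on $(t_k-h,t_k]$. Let $\hat S_k$ be the symmetric part of $U^\top\hat CU$, and let $y$ be its $j$th unit eigenvector.
3. Set $\hat w_k=\pm Uy$, with $\hat w_0^\top\gamma_0\ge0$ and $\hat w_k^\top\hat w_{k-1}\ge0$ for $k\ge1$.

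**Theorem 1 (Tracking with several factors).** *Make Assumptions 1 and 2. Fix $0<\kappa<1/4$, and let $\tau$ be the first $t\ge0$ with $\mathrm{gap}_t\le N^{-1/4+\kappa}$. For $t\in[t_k,t_{k+2}]\cap[0,T]$,*
$$\mathrm{gap}_t\,|\hat w_k-\gamma_t|_t\,1\{t<\tau\}=O(N^{-1/4}).$$
*If $T=1$ and $\mathrm{gap}_t\ge1/K$ throughout, then*
$$\|G_1(\hat w)-P_1\|_2+\|\hat P_1-P_1\|_2\lesssim(nd)^{-1/8}.$$

*Proof.* See Appendix B. □

## 4. One Pervasive Factor

When $q=1$ there is no rotation inside the factor space. What remains is a loss of exposure: a unit vector $u$ holds only $u^\top\gamma_t<1$ units of the PC. For local PCA the shortfall is $O(n^{-1/4})$, which becomes the leading term in the error bound once $d>n^{1/4}$. We must then estimate $u^\top\gamma_t$ far more accurately than $\gamma_t$ itself.

**Assumption 3 (Idiosyncratic shocks).** We have $q=1$, $\sigma_t=(B_t,\zeta_t)$ and $W=(F,W')$, where $B_t\in\mathbb R^d$, $F$ is scalar, and $\|\zeta_t\|\le K$. The process $W'$ is independent of $(\alpha,\sigma,F)$.

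Leverage through the factor is still allowed.

Fix $0<\kappa\le1/8$ and suppose $d\le n^{1-2\kappa}$. Put
$$H_1=\min(n^{-1/4},d^{-1/2}),\qquad 1/h=\big\lceil\min(n^{1/4}d^{1/2},\,n^{1/2-\kappa})\big\rceil .$$
Then $h\le H_1$. Let $L$ be the largest integer with $4^Lh\le H_1$.

**Algorithm 2.** If $d\le n^{1/4}$, use Algorithm 1 with its own $h$. Otherwise proceed as follows at time $t_k$.

1. For $0\le i\le2L+2$, let $\hat C_i$ be the slow matrix on $J_i=(t_k-2^{i+1}h,\,t_k-2^ih]$.
2. Let $u_0$ be the top eigenvector of the symmetrized slow matrix on the window of length $n^{-1/4}$ preceding $J_{2L+2}$. Put $u=\hat C_{2L+2}u_0/|\hat C_{2L+2}u_0|$.
3. For $i\le2L+1$, put $\hat e_i=\hat C_iu/(u^\top\hat C_iu)-u$. Define
$$\hat M=\sum_{l=0}^L\hat e_{2l}^\top\hat e_{2(L-l)+1}-\sum_{l=1}^L\hat e_{2l}^\top\hat e_{2(L-l)+3}.\tag{3}$$
4. Truncate $\hat M$ to $[0,3]$. Set $\hat w_k=\pm(1+\hat M)^{1/2}u$, with signs as in Algorithm 1. If a denominator vanishes, use $\pm u_0$.

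The $\hat e_i$ measure the discrepancy between realized betas and portfolio weights. Formula (3) pairs recent, noisy measurements with older, precise ones. All linear errors cancel except those of the two most recent windows.

**Theorem 2 (Tracking with one factor).** *Under Assumptions 1–3, with $T=1$ and $d\le n^{1-2\kappa}$,*
$$\|G_1(\hat w)-P_1\|_2+\|\hat P_1-P_1\|_2\lesssim n^{-1/8}d^{-1/2}+n^\kappa(nd)^{-1/4}.$$

*Proof.* See Appendix C. □

## 5. Lower Bounds

Fix any trading times allowed by Assumption 2, take independent standard normal noise, and let $T=1$. Let $\mathcal M_q$ be the class of models that satisfy Assumption 1 with $\mathrm{gap}_t\ge1/K$, and also Assumption 3 if $q=1$. The constants defining the class are fixed and sufficiently large.

**Theorem 3 (Optimality).** *Let $Z$ be any estimator, or the gain of any strategy. Then*
$$\sup_{\mathcal M_q}\|Z-P_1\|_2\gtrsim\begin{cases}(nd)^{-1/8},&q\ge2,\\ n^{-1/8}d^{-1/2},&q=1.\end{cases}$$
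*For estimators, also $\sup_{\mathcal M_1}\|Z-P_1\|_2\gtrsim(nd)^{-1/4}$. Finally, any data-based weights satisfy $\sup_{\mathcal M_1}E\int_0^1|w_t-\gamma_t|^2dt\gtrsim n^{-1/4}$.*

*Proof.* See Appendix D. □

Theorem 1 is therefore sharp for $q\ge2$ and all $d\le n$, for both estimation and trading. Theorem 2 is sharp for both when $d\le n^{1/2-4\kappa}$. For larger $d$ it is sharp for estimation up to the factor $n^\kappa$. We do not determine the optimal trading error in that range.

## 6. The Horizon of a Principal Component

We now let the eigenvalues move freely. Let $\vartheta$ be a stationary standard Brownian motion on the torus $\mathbb R^D/\mathbb Z^D$, with $D\ge2$. Let $\Sigma$ be a fixed smooth map from the torus to the positive definite $q\times q$ matrices, with $q\ge2$. Consider
$$dX_t=\sqrt d\,\Gamma\,dF_t+\varsigma\,dW'_t,\qquad dF_t=\Sigma(\vartheta_t)^{1/2}dW''_t,\qquad X_{-1}=0.\tag{4}$$
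Here $\Gamma$ is a constant matrix with $q$ orthonormal columns, $0\le\varsigma\le1$, and $\vartheta,W',W''$ are independent. Assumption 1 holds. Taking $d=q$ and $\varsigma=0$ gives an arbitrary smooth positive definite function of $\vartheta$ as the spot covariance.

Times and noise are as in Section 5, now on $[-1,T]$. The initial vector $\gamma_0$ is a measurable function of $\vartheta_0$. Let $\mathcal Z$ be the set of states at which the $j$th eigenvalue of $\Sigma$ is multiple.

**Assumption 4 (Conical collisions).** The set $\mathcal Z$ is nonempty. At each $z\in\mathcal Z$ the multiplicity is two. If the columns of $V$ are an orthonormal basis of that eigenspace, then the traceless part of $V^\top(\partial_v\Sigma(z))V$ ranges over all traceless symmetric $2\times2$ matrices as $v$ ranges over $\mathbb R^D$.

This is the usual transversality condition, and it survives small smooth perturbations of $\Sigma$. It makes $\mathcal Z$ a compact manifold of dimension $D-2$. Write $|\mathcal Z|$ for its volume, or its number of points if $D=2$. For example,
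$$\Sigma(\vartheta)=\begin{pmatrix}3+\sin2\pi\vartheta^1&\sin2\pi\vartheta^2\\ \sin2\pi\vartheta^2&3-\sin2\pi\vartheta^1\end{pmatrix}$$
has $|\mathcal Z|=4$.

Almost surely $\vartheta$ never visits $\mathcal Z$ (Lemma 4 below). Thus $\ell_j$ is always simple, and the realized PC is well defined for all time.

The *stopped version* of Algorithm 1 monitors the distance from the $j$th eigenvalue of $\hat S_k$ to its other eigenvalues. From the first $k$ at which this distance is below $2N^{-1/4+\kappa}$, it sets all weights to zero.

Define $\varrho(\lambda)=1-(1-e^{-\lambda})/\lambda$, with $\varrho(0)=0$ and $\varrho(\infty)=1$.

**Theorem 4 (Exact risk at long horizons).** *In model (4), under Assumption 4, suppose that*
$$\frac{8\pi|\mathcal Z|\,T}{\log(nd)}\longrightarrow\lambda\in[0,\infty]\qquad\text{as }n\to\infty.$$

*(i) Whether $Z$ ranges over all estimators or over the gains of all strategies,*
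$$\inf_Z\frac{E(Z-P_T)^2}{EP_T^2}\longrightarrow\varrho(\lambda).$$
*The infimum allows knowledge of $\Sigma$, $\Gamma$ and $\varsigma$.*

*(ii) For $0<\kappa<1/4$, the gain and the estimator (2) of the stopped algorithm have asymptotic relative risk at most $\varrho(\lambda/(1-4\kappa))$. They use no such knowledge.*

*(iii) Without stopping, the gain of Algorithm 1 has limiting relative risk $2\varrho(\lambda)$.*

*Proof.* See Appendix E. □

Since $\log(nd)\asymp\log n$, the relative risk can tend to zero if and only if $T=o(\log n)$. When $T/\log n\to\infty$, no estimator asymptotically improves on zero.

**Remark 1.** Only the orientation is lost. Eigenvalues remain estimable, and so does the eigenvector up to sign whenever the gap is not small. A long cumulative plot of a PC should therefore be accompanied by a plot of its eigengap. For a dominant first eigenvalue, such as the one CMZ report, Theorem 1 controls the sign over polynomially long horizons. A component whose eigenvalue approaches a neighbor's has no such protection.

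## Appendix A. Proofs of Lemmas 1 and 2

The map defining $\pi_I^i$ moves points by at most $1/n$. Its atoms are therefore at most $2/(n|I|)$, and its distribution function is within $1/(n|I|)$ of the uniform one.

Write $\bar Y_I=\bar X_I+\xi_I$. Independence and Burkholder's inequality give
$$\|v^\top\xi_I\|_p^2\lesssim\sum_t\sum_i(v^i)^2\pi_I^i(\{t\})^2\lesssim\frac{|v|^2}{n|I|}.\tag{5}$$
Let $\Pi_I(t)$ be diagonal with entries $\pi_I^i((-\infty,t))$. If $I$ precedes $I'$, then
$$\bar X_{I'}-\bar X_I=\int(\Pi_I-\Pi_{I'})\,dX .\tag{6}$$

**Proof of Lemma 1.** For a cell starting at $s'$, (6) gives
$$a=(d\Delta)^{-1/2}\int\Phi\,dX+a^\xi,\qquad b=(d\Delta)^{-1/2}\int\Psi\,dX+b^\xi.\tag{7}$$
The matrices $\Phi,\Psi$ are deterministic, diagonal and bounded by 5. We have $\int\Phi\,dt=\Delta I_d$, and $\Psi=I_d$ wherever $\Phi\ne0$. Hence
$$\Delta^{-1}\int\Phi\,C_{s'}\Psi\,dt=C_{s'}.$$
For later use, $\Phi$ is within a constant times $1/(n\Delta)$, in operator norm, of a scalar function times $I_d$.

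Replacing $dX$ by $\sigma_{s'}dW$ changes the latent terms in (7), which are $O(1)$, by $O(\Delta^{1/2})$. The noises $a^\xi,b^\xi$ are centered and come from disjoint intervals. Thus
$$E(ab^\top\mid\mathcal G_{s'})=C_{s'}+O(\Delta^{1/2})=C_s+O(|J|^{1/2}).$$

By (5), projections of $a^\xi,b^\xi$ on $\mathcal G_{s'}$-measurable unit vectors are $O(1/(N\Delta))$. Summing over coordinates, the vectors themselves are $O(1/(\sqrt n\Delta))$. Therefore $ab^\top=O(1)$ for slow cells, and $U^\top ab^\top U=O(1)$ for fast cells. Burkholder's inequality in Hilbert space, whose constants do not depend on dimension, finishes the proof. □

**Proof of Lemma 2.** Put $\hat w_{-1}=\hat w_{T/h}=0$. By (6) and summation by parts,
$$\hat P_T=G_T(\tilde w)-d^{-1/2}\sum_{k=0}^{T/h}v_k^\top\xi_{\tilde I_k},\qquad\tilde w_t=\sum_k\Pi_{\tilde I_k}(t)\,v_k .$$
The noise terms are orthogonal. By (5), an interior term has second moment $\lesssim hE|v_k|^2/(Nh)^2$, and each end term has second moment $\lesssim1/N$.

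The difference $\tilde w-\hat w$ vanishes outside the intervals $\tilde I_k$. It is bounded on the two end intervals, which have length $1/N$. On an interior interval it equals $(\Pi_{\tilde I_k}-I_d)v_k$, whose $|\cdot|_t$ norm is $\lesssim|v_k|_t+|v_k|/(nh)$. Now use (1) and $n\ge N$. □

## Appendix B. Proof of Theorem 1

We use the Davis–Kahan theorem in the form of Yu, Wang, and Samworth (2015). If a symmetric matrix is perturbed by a symmetric $R$, the Frobenius sine distance between corresponding eigenspaces is at most $2|R|$ divided by the gap of the unperturbed matrix. For a single, suitably signed unit eigenvector, the Euclidean distance obeys the same bound with $2^{3/2}$ in place of 2.

Fix $k$. By Assumption 1 and Kolmogorov's criterion,
$$\sup_{t\in[t_k,t_{k+2}]}|C_t-C_{t_k}|=O(h^{1/2}).$$
The following bounds therefore hold with a supremum over such $t$.

Let $\Gamma_t$ contain the top $q$ eigenvectors of $C_t$, and let $\Lambda_t$ be the diagonal matrix of their eigenvalues. By Lemma 1(i) and Davis–Kahan,
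$$U_\perp:=(I_d-\Gamma_t\Gamma_t^\top)U=O(n^{-1/8}).$$
The matrix $A=\Gamma_t^\top U$ satisfies $A^\top A=I_q-U_\perp^\top U_\perp$. Its polar decomposition gives an orthogonal $R_t$ with $A=R_t+O(n^{-1/4})$. Since $n^{-1/4}\le N^{-1/4}$, Lemma 1(ii) yields
$$\hat S_k=A^\top\Lambda_tA+U_\perp^\top C_tU_\perp+O(N^{-1/4})=R_t^\top\Lambda_tR_t+O(N^{-1/4}).\tag{8}$$

Apply Davis–Kahan to (8). For a suitable sign,
$$\mathrm{gap}_t\,|\Gamma_t^\top(\hat w_k\mp\gamma_t)|=O(N^{-1/4}),\qquad (I_d-\Gamma_t\Gamma_t^\top)(\hat w_k\mp\gamma_t)=O(n^{-1/8}).\tag{9}$$
Since $\ell_{q+1}\le K/d$, the second component contributes $O(n^{-1/8}d^{-1/2})=O(N^{-1/4})$ to the tracking volatility. This proves the first assertion up to sign.

Off one rare event, (9) gives $\min_\pm|\hat w_k\mp\gamma_t|\le1/4$ for all $k$ and all $t\in[t_k,t_{k+2}]$ with $t<\tau$. By continuity, the minimizing sign is constant on each such interval. Comparison at $t_{k+1}$ shows that step 3 makes it the same for $k$ and $k+1$. It is correct for $k=0$, and hence for all $k$. The rare event is harmless because the weights are bounded.

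If $\mathrm{gap}_t\ge1/K$, it follows that $|v_k|_t=O(N^{-1/4})$ on $[t_k,t_{k+1}]$. Also $1/(Nh)\lesssim N^{-1/2}$. The second assertion follows from (1) and Lemma 2. □

## Appendix C. Proof of Theorem 2

Put
$$r=(dH_1\sqrt n)^{-1/2}=\max(n^{-1/8}d^{-1/2},N^{-1/2}).$$
It suffices to show, for $s\in[t_k,t_{k+2}]$, that
$$|\hat w_k-\gamma_s|_s=O(r+n^\kappa N^{-1/2}),\qquad|\hat w_k-\gamma_s|=O(\sqrt d\,r).\tag{10}$$
Indeed, $\sqrt d/(Nh)=1/(h\sqrt n)\lesssim1$, so (1) and Lemma 2 then give the theorem. Since $\sqrt d\,r\le n^{-\kappa/2}$, the continuity rule is correct off a rare event, as in Appendix B. We may therefore prove (10) up to sign.

If $d\le n^{1/4}$, Appendix B with $q=1$ gives $\gamma_s^\top\hat w_k=1+O(n^{-1/4})$ and an orthogonal error of $O(n^{-1/8})$. This implies (10). From now on $d>n^{1/4}$.

**Step 1: Scales.** Write $h_i=|J_i|$ and $\nu_i=(dh_i\sqrt n)^{-1/2}$. The definitions give
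$$d^{-1}\le r\lesssim\nu_i\lesssim h_i^{1/2},\qquad\sqrt d\,\nu_i\lesssim n^{-\kappa/2},\qquad \nu_{2L+2}\asymp r,$$
$$\sqrt d\,\nu_i\nu_{i'}=\frac1{N\sqrt{h_ih_{i'}}},\qquad\frac1N\lesssim hH_1\le\frac{n^\kappa}N.\tag{11}$$

**Step 2: Common and idiosyncratic parts.** For large $n$, $|B_s|^2\asymp d$. Put $g_s=B_s/|B_s|$ and $g=g_{t_k}$. Since $\|C_s-B_sB_s^\top/d\|\lesssim1/d$, we may orient $\gamma$ so that $\gamma_s=g_s+O(1/d)$.

Let $\mathcal H$ be generated by the paths of $(\alpha,\sigma,F)$. In (7) write $a=a^c+a^z$ and $b=b^c+b^z$. The superscript $c$ collects drift and factor terms, and $z$ collects idiosyncratic and noise terms.

Given $\mathcal H$, the pairs $(a^z,b^z)$ of different cells are independent and centered. Their projections on unit vectors have conditional $L^p$ norms $\lesssim d^{-1/2}$. For a cell $l$ of $J_i$,
$$a_l^\perp:=(I_d-gg^\top)a_l^c=O(h_i^{1/2}).\tag{12}$$
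To see this, freeze $B$ at the start of the cell, drop the drift, and replace $\Phi$ by its scalar approximation. The cost is $O(n^{-1/4})$, and the remaining vector has direction $g+O(h_i^{1/2})$.

Write $\hat C_i=\hat C_i^c+\Xi_i$, where $\hat C_i^c$ averages $a_l^cb_l^{c\top}$ over the $m_i$ cells of $J_i$. Let $\mathcal H_i$ be generated by $\mathcal H$ and the pairs $(a^z,b^z)$ of all other windows used at time $t_k$. For $\mathcal H_i$-measurable $v,v'$,
$$v^\top\Xi_iv'=|v||v'|\,O(\nu_i),\qquad\Xi_iv'=|v'|\,O(\sqrt d\,\nu_i).\tag{13}$$
Indeed, for unit vectors the two mixed terms are averages of conditionally independent centered variables, and are $O((m_id)^{-1/2})$. The term with two $z$ factors is $O(1/d)$. The second bound follows by taking coordinate vectors for $v$.

**Step 3: The direction $u$.** Orient $u_0$ along $g$. Lemma 1(i) gives $u_0=g+O(n^{-1/8})$, and then
$$u=g+O(\sqrt d\,r).$$
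It also shows that, off a rare event, $g^\top u\ge1/2$ and all denominators in Algorithm 2 exceed a positive constant. We work off this rare event, which suffices because $|\hat w_k|\le2$.

Apply (12) and (13) to $v^\top\hat C_{2L+2}u_0$. For every $\mathcal H$-measurable $v\perp g$, we obtain
$$v^\top u=|v|\,O(H_1^{1/2}).\tag{14}$$

**Step 4: The scale.** Put $\beta=g/(g^\top u)$, $e=\beta-u$ and $Q=I_d-\beta u^\top$. Then
$$Qg=0,\qquad u^\top Q=0,\qquad\|Q\|\le3,\qquad1+|e|^2=(g^\top u)^{-2},\qquad e=O(\sqrt d\,r).$$
For $i\le2L+1$ these objects are $\mathcal H_i$-measurable, and
$$\delta_i:=\hat e_i-e=\frac{x_i+y_i}{u^\top\hat C_iu},\qquad x_i=Q\hat C_i^cu,\qquad y_i=Q\Xi_iu .$$
By (12), $x_i=O(h_i^{1/2})$.

Substitute $\hat e_i=e+\delta_i$ in (3). The linear terms telescope, leaving
$$\hat M-|e|^2=e^\top(\delta_0+\delta_1)+\sum\pm\,\delta_i^\top\delta_{i'}.\tag{15}$$
The sum has $2L+1$ terms. In each, $i\ne i'$ and $h_ih_{i'}\asymp hH_1$.

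The vectors $x_i,y_i$ are $\mathcal H_{i'}$-measurable, and conversely. By (13) and (11),
$$\delta_i^\top\delta_{i'}=O\Big(\sqrt{h_ih_{i'}}+h_i^{1/2}\nu_{i'}+h_{i'}^{1/2}\nu_i+\sqrt d\,\nu_i\nu_{i'}\Big)=O\big(\sqrt{hH_1}\big).$$

For the linear terms, note that
$$e^\top Qa_l^c=\beta^\top Qa_l^\perp=-|\beta|^2\,u^\top a_l^\perp .$$
Thus (12) and (14) give $e^\top x_i=O(\sqrt{hH_1})$ for $i=0,1$. For the same indices, (13) and (11) give $e^\top y_i=O(\sqrt d\,r\nu_i)=O(\sqrt{hH_1})$.

Since $L\lesssim\log n$, the right side of (15) is $O(n^\kappa N^{-1/2})$. Truncation cannot increase this error, because $|e|^2\le3$. Consequently
$$g^\top\hat w_k=1+O(n^\kappa N^{-1/2}),\qquad\hat w_k=g+O(\sqrt d\,r).$$
The second bound uses $n^\kappa N^{-1/2}\le n^{-1/8}\le\sqrt d\,r$.

**Step 5: The holding period.** For $s\in[t_k,t_{k+2}]$ we have $g_s=(1+O(h))g+v$, where $v\perp g$ is $\mathcal H$-measurable and $v=O(h^{1/2})$. By (14), $g_s^\top\hat w_k=1+O(n^\kappa N^{-1/2})$. Also $g_s^\top\gamma_s=1+O(1/d)$. Finally, Assumption 3 gives
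$$|\hat w_k-\gamma_s|_s\lesssim|g_s^\top(\hat w_k-\gamma_s)|+d^{-1/2}|\hat w_k-\gamma_s| .$$
This proves (10). □

## Appendix D. Proof of Theorem 3

**Lemma 3 (Information in a window).** *Let $F$ be a $q$-dimensional Gaussian martingale on an interval $J$, started at zero. Its deterministic spot covariance is either $\Sigma_t$ or $\Sigma'_t$, where $\Sigma_t\succeq c_0I_q$ and $\|\Sigma'_t-\Sigma_t\|\le\delta\le c_0/2$. Observe $F$ at the endpoints of $\lceil N|J|\rceil$ equal subintervals. At each trade in $J$, observe also the relevant coordinate of $\sqrt d\,\Gamma F_t$ with independent standard normal noise, where $\Gamma^\top\Gamma=I_q$. Then the total variation distance between the two laws satisfies*
$$\mathrm{TV}^2\lesssim\delta^2(1+N|J|).$$

*Proof.* Let $\Omega,\Omega'$ be the two covariance matrices of the observations. Let $\Omega_0$ be the covariance when $F$ is standard Brownian motion and there is no noise. Put
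$$S=\Omega^{-1/2}\Omega_0\Omega^{-1/2},\qquad R=\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}.$$
Then $0\preceq S\preceq I/c_0$ and $-\delta S\preceq R\preceq\delta S$. In an eigenbasis of $R$, we have $|R_{ii}|\le\delta S_{ii}\le1/2$. The Kullback–Leibler divergence is therefore
$$\tfrac12\sum_i\{R_{ii}-\log(1+R_{ii})\}\lesssim\delta^2\operatorname{tr}S .$$

Split Brownian motion into its linear interpolation on the grid and independent bridges. Correspondingly, $\Omega_0=\Omega_1+\Omega_2$. We have
$$\operatorname{tr}(\Omega^{-1}\Omega_1)\le\operatorname{rank}(\Omega_1)/c_0\le q\lceil N|J|\rceil/c_0 .$$
The matrix $\Omega_2$ is supported on the noisy coordinates, and $\Omega$ dominates the projection on those coordinates. Hence
$$\operatorname{tr}(\Omega^{-1}\Omega_2)\le\operatorname{tr}\Omega_2\le K(1+n|J|)\,qd/N\lesssim1+N|J| .$$
Pinsker's inequality completes the proof. □

**A common step.** We use Assouad's method of independent random signs $\omega_a$. Divide $[0,1]$ into blocks of length $\eta$. Let $f$ be a tent of height $c\sqrt\eta$ on each block, and zero elsewhere. With arbitrary signs on the blocks, $f$ is Hölder-$1/2$ with constant $2c$. The models below thus belong to $\mathcal M_q$.

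In each case we enlarge the data to a $\sigma$-field $\mathcal D$ with three properties.

- Given $\mathcal D$, the signs are independent.
- Their posterior means $\bar\omega_a$ satisfy $E|\bar\omega_a|\lesssim c$. This expectation equals the total variation distance between the laws under $\omega_a=\pm1$.
- We have $P_1=P^0+\sum_a\omega_aA_a+\mathrm{Rem}$, where $P^0$ and $A_a$ are $\mathcal D$-measurable, $\|A_a\|_4\lesssim\|A_a\|_2$, and $E\,\mathrm{Rem}^2=o(\sum_aEA_a^2)$.

For small fixed $c$, every estimator then satisfies
$$E\Big(Z-P^0-\sum_a\omega_aA_a\Big)^2\ge\sum_aE\{A_a^2(1-\bar\omega_a^2)\}\ge\tfrac12\sum_aEA_a^2,\tag{16}$$
where the last step uses Cauchy–Schwarz.

**Several factors.** Take $\eta=1/\lceil N^{1/2}\rceil$ and $dX=\sqrt d\,\Gamma\,dF+dW'$. Choose $j'\le q$ with $j'\ne j$. On block $k$, let the spot covariance of $F$ be $\operatorname{diag}(q,\dots,1)$, rotated by the angle $\omega_kf(t)$ in the $(j,j')$ plane.

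Let $\mathcal D$ contain the data, $W'$, and $F$ on the grid of Lemma 3 in every block. After subtracting the known starting values, the blocks are independent experiments. Lemma 3 gives $E|\bar\omega_k|\lesssim c$.

With $\tilde F=F+d^{-1/2}\Gamma^\top W'$,
$$P_1=\int_0^1\cos f\,d\tilde F^j+\sum_k\omega_k\int_{\text{block }k}\sin f\,d\tilde F^{j'}.$$
Replace $f$ by its left grid values to define $P^0$ and $A_k$. The remainder is $O(\sqrt\eta/(N\eta))$. Given the signs, $A_k$ is centered normal with variance $\asymp c^2\eta^2$. Thus (16) gives a risk $\gtrsim\eta\asymp N^{-1/2}$.

For a strategy, use equality in (1). On block $k$, the $j'$th coordinate of $\Gamma^\top\gamma_t$ is $\omega_k\sin f(t)$. Therefore
$$E|w_t-\gamma_t|_t^2\ge\sin^2f(t)\,E(1-\bar\omega_k^2),$$
and integration gives the same bound.

**One factor.** Take $\eta=1/\lceil n^{1/4}\rceil$ and $dX=B\,dF+dW'$, with $F$ a scalar Brownian motion. On block $k$, put
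$$B^{2i-1}=\cos f+\omega_{ik}\sin f,\qquad B^{2i}=\cos f-\omega_{ik}\sin f .$$
An unpaired asset has loading one. Then $\gamma=B/\sqrt d$. The differences $V_i=(X^{2i-1}-X^{2i})/\sqrt2$ satisfy
$$dV_i=\sqrt2\,\omega_{ik}\sin f\,dF+d\tilde W_i ,$$
where the $\tilde W_i$ are independent Brownian motions, independent also of $F$ and the pair sums.

Let $\mathcal D$ contain the data, $F$, all pair sums, and any unpaired asset. Let it also contain each $V_i$ on an equidistant grid of mesh $\Delta\asymp n^{-1/2}$ that refines the blocks. Given $F$, different pairs and blocks are independent experiments. In each, changing the sign shifts a Gaussian mean.

The grid increments contribute $\lesssim c^2\eta^2/\Delta$ to the expected divergence. Given these increments, the noisy trades have covariance at least the identity. There are $\lesssim n\eta$ such trades. Each mean shift is a multiple of the interpolation error of $\int\sin f\,dF$, and has mean square $\lesssim c^2\eta\Delta$. The total divergence is thus
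$$\lesssim c^2\eta^2(\Delta^{-1}+n\Delta)\lesssim c^2 .$$

Up to a $\mathcal D$-measurable term,
$$P_1=\frac{\sqrt2}d\sum_{i,k}\omega_{ik}\int_{\text{block }k}\sin f\,dV_i .$$
Discretize $f$ as before. Since $|f|^2\le c^2\eta$, the remainder has second moment
$$\lesssim\eta(\Delta/\eta)^2(d^{-1}+\eta)\lesssim n^{-1/2}\eta/d+n^{-1}.$$
The term $n^{-1}$ comes from the $dF$ part of $dV_i$. That part is $\mathcal D$-measurable because $\omega_{ik}^2=1$, so we move it into $P^0$. What remains has second moment $o(\eta/d)$.

Given the signs, each $A_{ik}$ is centered normal with variance $\asymp c^2\eta^2/d^2$. Thus (16) gives a risk $\gtrsim\eta/d$.

For any data-based weights, on block $k$,
$$E|w_t-\gamma_t|^2\ge\frac2d\sin^2f(t)\sum_iE(1-\bar\omega_{ik}^2)\gtrsim f(t)^2 .$$
This proves the assertion about weights. Since $C_t\succeq I_d/d$, it also proves the bound for strategies.

**The last term.** Take $f=0$ in the preceding model. Reveal $W'$, the path of $F$ up to $1-1/N$, and its bridge on $[1-1/N,1]$. Then $P_1$ is known except for the increment $F_1-F_{1-1/N}$, which is normal with precision $N$.

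This increment enters at most $Kd(1+n/N)\le2KN$ observations, each with unit noise and coefficient at most one. Its posterior variance is therefore at least $1/((1+2K)N)$. □

## Appendix E. Proof of Theorem 4

### E.1. Geometry and Hitting Times

Near $z\in\mathcal Z$, choose a smooth orthonormal basis $V(\vartheta)$ of the spectral subspace of the two colliding eigenvalues. Write the traceless part of $V^\top\Sigma V$ as
$$\begin{pmatrix}\operatorname{Re}\psi&\operatorname{Im}\psi\\ \operatorname{Im}\psi&-\operatorname{Re}\psi\end{pmatrix}.$$
At $z$, derivatives of $V$ do not contribute to the derivative of $\psi$, because $V^\top V=I_2$. Assumption 4 therefore says that $\psi$ is a submersion into $\mathbb C$.

Locally $\mathcal Z=\{\psi=0\}$, and the gap is $2|\psi|$. By compactness,
$$\mathrm{gap}_t\asymp\operatorname{dist}(\vartheta_t,\mathcal Z).\tag{17}$$
In the basis $V$, the two eigenvectors have angles $\frac12\arg\psi$ and $\frac12\arg\psi+\frac\pi2$. Along a loop on which $\psi$ winds $k$ times, each is multiplied by $(-1)^k$.

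Let $\tau_\delta$ be the first $t\ge0$ with $\operatorname{dist}(\vartheta_t,\mathcal Z)\le\delta$. Put $\bar\ell=E\ell_j(0)\asymp1$, so that $EP_T^2=T\bar\ell$.

**Lemma 4 (Near collisions).** *Almost surely $\vartheta$ never hits $\mathcal Z$. If $\delta\to0$ and $\pi|\mathcal Z|T/\log(1/\delta)\to\lambda'\in[0,\infty]$, then*
$$\frac1{T\bar\ell}\,E\int_0^T\ell_j(t)\,1\{t>\tau_\delta\}\,dt\longrightarrow\varrho(\lambda').$$

*Proof.* This is the classical logarithmic capacity calculation; compare Chavel and Feldman (1988). Let $\mathsf g$ be the Green function on the torus, with $-\frac12\nabla^2\mathsf g(\cdot,z)=\delta_z-1$. Up to a bounded term, at distance $r$ it equals $\pi^{-1}\log(1/r)$ if $D=2$, and
$$\frac{\Gamma(D/2-1)}{2\pi^{D/2}}\,r^{2-D}$$
if $D>2$, where $\Gamma(\cdot)$ is the gamma function.

Put $\phi=\pi\int_{\mathcal Z}\mathsf g(\cdot,z)\,dz$. Integrate in local coordinates on $\mathcal Z$, using that the unit sphere in $\mathbb R^{D-2}$ has area $2\pi^{D/2-1}/\Gamma(D/2-1)$. This shows that $\phi+\log\operatorname{dist}(\cdot,\mathcal Z)$ is bounded. Moreover, $\frac12\nabla^2\phi=\pi|\mathcal Z|$ off $\mathcal Z$.

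By stationarity, $E|\phi(\vartheta_t)|$ is a finite constant and $P(\tau_\delta=0)\lesssim\delta^2$. Dynkin's formula at $t\wedge\tau_\delta$ gives, uniformly in $t$,
$$\log(1/\delta)\,P(\tau_\delta\le t)=\pi|\mathcal Z|\int_0^tP(\tau_\delta>s)\,ds+O(1).$$
Letting $\delta\to0$ with $t$ fixed proves the first assertion. Rescaling time and applying Gronwall's inequality gives
$$P\{\tau_\delta>s\log(1/\delta)\}\to e^{-\pi|\mathcal Z|s}.$$
Hence $T^{-1}\int_0^TP(\tau_\delta<t)\,dt\to\varrho(\lambda')$. This suffices if $\lambda'=0$.

Otherwise $T\to\infty$. Replacing $\{t>\tau_\delta\}$ by $\{t-\sqrt T>\tau_\delta\}$ changes the integral by $O(\sqrt T)$. Given the path up to $t-\sqrt T$, the mean of $\ell_j(t)$ is $\bar\ell+o(1)$ uniformly, by mixing on the torus. The lemma follows. □

### E.2. The Upper Bound

Put $g_*=N^{-1/4+\kappa}$, and let $\hat k$ be the stopping index. By (8) and Weyl's inequality, the following hold off a rare event.

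- For every $k<\hat k$, we have $\mathrm{gap}_t>g_*$ on $[t_k,t_{k+2}]$.
- If the algorithm stops, then $\mathrm{gap}_{t_{\hat k}}\le3g_*$.

By (17), it does not stop before $\tau_{\delta_1}$, where $\delta_1$ is a constant multiple of $g_*$.

Before stopping, the tracking volatility is $O(N^{-\kappa})$, by Theorem 1. Afterwards its square is $\ell_j(t)$. Since
$$\log(1/\delta_1)\sim\tfrac18(1-4\kappa)\log(nd),$$
Lemma 4 and equality in (1) prove (ii) for the gain.

In Lemma 2, the terms before stopping contribute $O(TN^{-2\kappa})$ in total, and the stopping index contributes $O(h)$. This proves (ii) for the estimator. Letting $\kappa\downarrow0$ gives the upper bound in (i).

### E.3. An Invisible Winding

Put $M=\log N$, $\delta=N^{-1/4}/M$ and $\tau=\tau_\delta$. Let $z$ be the point of $\mathcal Z$ nearest to $\vartheta_\tau$. Lift the subsequent path to $\mathbb R^D$, and write
$$\vartheta_{\tau+u}-z=(x_u,y_u),$$
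where $x_u\in\mathbb C$ is normal to $\mathcal Z$ at $z$ and $y_u$ is tangent. By the strong Markov property, these are independent Brownian motions. On $\{\tau>0\}$, we have $|x_0|=\delta$ and $y_0=0$.

Fix a large number $A$. Define $u_A$ by $\int_0^{u_A}|x_u|^{-2}du=A$, and put $\tau'=\tau+u_A$. The skew-product representation of planar Brownian motion (Revuz and Yor 1999, Chapter V) states that
$$\arg x_u=\arg x_0+\beta\Big(\int_0^u|x_s|^{-2}ds\Big),$$
where $\beta$ is a standard Brownian motion independent of $|x|$. It is also independent of $y$ and of the past. Set $\mathsf k=\lfloor\beta(A)/2\pi\rfloor$.

Let $\mathcal D$ be generated by the data, the times $\tau,\tau'$, the whole of $W'$, the paths of $\vartheta$ and $F$ outside $(\tau,\tau')$, and $(|x_u|,y_u)_{u\le u_A}$. Consider the $\mathcal D$-measurable event
$$\mathcal E=\big\{\tau>0,\ u_A\le M\delta^2,\ \text{ and }\ \delta/M\le|x_u|\le M\delta,\ |y_u|\le M\delta\ \text{ for all }u\le u_A\big\}.$$
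Brownian scaling gives $P(\mathcal E)\to1$ for fixed $A$.

**The sign is the parity of $\mathsf k$.** Let $\psi'$ be the derivative of $\psi$ at $z$. It vanishes on the tangent space and is invertible on the normal plane. On $\mathcal E$, whatever the angle of $x_u$,
$$|\psi(\vartheta_{\tau+u})-\psi'x_u|\lesssim M^2\delta^2,\qquad|\psi'x_u|\gtrsim\delta/M .$$
Since $M^3\delta\to0$, the winding numbers of $\psi$ and $x$ agree up to orientation on loops in this region.

Two angular paths with the same $(|x|,y)$ and the same endpoint form such a loop. Its winding number is the difference of their values of $\mathsf k$. Thus, on $\mathcal E$,
$$\gamma_t=(-1)^{\mathsf k}\,\tilde\gamma_t\quad\text{for all }t\ge\tau',\qquad\text{with }\tilde\gamma\text{ measurable with respect to }\mathcal D.\tag{18}$$

**The parity cannot be inferred.** Replace $\beta(a)$ by $\beta^+(a)=\beta(a)+2\pi a/A$ on $[0,A]$. This raises $\mathsf k$ by one. It changes neither $\tau,\tau',|x|,y$ nor the path of $\vartheta$ outside $(\tau,\tau')$. By the Cameron–Martin formula and Pinsker's inequality, the laws of $\beta$ and $\beta^+$ are within $\pi/\sqrt A$ in total variation.

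Next fix the two state paths generated by $\beta$ and $\beta^+$. The conditional laws of the remaining variables in $\mathcal D$ differ only through $F_{\tau'}-F_\tau$ and the trades in $(\tau,\tau')$. On $\mathcal E$, the two spot covariances differ by at most a constant times $M\delta$. Lemma 3 therefore bounds the squared distance between these conditional laws by a constant times
$$M^2\delta^2(1+NM\delta^2)=N^{-1/2}+M^{-1}\longrightarrow0 .$$

By the triangle inequality, the laws of $(\mathcal D,\mathsf k)$ and $(\mathcal D,\mathsf k+1)$ are within $\pi/\sqrt A+o(1)$. Put $\bar s=E\{(-1)^{\mathsf k}\mid\mathcal D\}$. The bounded function $\bar s\,(-1)^{\mathsf k}$ has expectations $E\bar s^2$ and $-E\bar s^2$ under these two laws. Hence
$$E\bar s^2\le\pi/\sqrt A+o(1).\tag{19}$$

### E.4. The Lower Bound

Put
$$\mathcal V=E\int_0^T\ell_j(t)\,1\{t>\tau'\}\,dt .$$
We have $E(u_A\wedge T)=o(T)$ and $\log(1/\delta)\sim\frac18\log(nd)$. Lemma 4 thus gives $\mathcal V/(T\bar\ell)\to\varrho(\lambda)$.

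For any strategy, $w_t$ is $\mathcal D$-measurable. By (18), on $\mathcal E\cap\{t>\tau'\}$,
$$E\big(|w_t-\gamma_t|_t^2\mid\mathcal D\big)=|w_t-\bar s\tilde\gamma_t|_t^2+(1-\bar s^2)\,\ell_j(t).\tag{20}$$
By (19) and equality in (1), its risk is at least $\mathcal V-T\{O(A^{-1/2})+o(1)\}$.

For an estimator, split $P_T$ at $\tau\wedge T$ and $\tau'\wedge T$. The first piece is $\mathcal D$-measurable. The second has second moment $o(T)$. The third, call it $R$, has $ER^2=\mathcal V$ and $ER^4\lesssim T^2$. On $\mathcal E$, it is $(-1)^{\mathsf k}$ times a $\mathcal D$-measurable variable. Therefore
$$E(Z-P_{\tau\wedge T}-R)^2\ge E\{R^2(1-\bar s^2)1_{\mathcal E}\}\ge\mathcal V-T\{O(A^{-1/4})+o(1)\}.$$
Both bounds are uniform over procedures. Letting $n\to\infty$ and then $A\to\infty$ completes the proof of (i).

For (iii), use the unstopped weights. Equation (8) and Weyl's inequality give $|\hat w_t|_t^2=\ell_j(t)+O(N^{-1/4})$, whatever the gap. By (19) and (20), the times after $\tau'$ contribute
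$$2\mathcal V+T\{O(A^{-1/4})+o(1)\}$$
to the risk. The times before $\tau_{\delta_1}$ contribute $o(T)$, by Theorem 1. By Lemma 4, the times in between contribute at most a constant times
$$T\{\varrho(\lambda/(1-4\kappa))-\varrho(\lambda)+o(1)\}.$$
Let $n\to\infty$, then $A\to\infty$ and $\kappa\downarrow0$. □

## References

Aït-Sahalia, Y., and Xiu, D. (2017), "Using Principal Component Analysis to Estimate a High Dimensional Factor Model With High-Frequency Data," *Journal of Econometrics*, 201, 384–399.

——— (2019), "Principal Component Analysis of High-Frequency Data," *Journal of the American Statistical Association*, 114, 287–303.

Avellaneda, M., and Lee, J.-H. (2010), "Statistical Arbitrage in the US Equities Market," *Quantitative Finance*, 10, 761–782.

Benvenuti, F., Christensen, K., and Veliyev, B. (2025), "Realized Principal Component Analysis of Noisy High-Frequency Data," seminar presentation, WU Vienna.

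Bernstein, A., Goldberg, L. R., Gunther, N., Kercheval, A. N., Lan, T., Lin, Y., and Yao, D. (2026), "Principal Component Error in High-Dimensional Factor Models," arXiv:2609.20550.

Berry, M. V. (1984), "Quantal Phase Factors Accompanying Adiabatic Changes," *Proceedings of the Royal Society A*, 392, 45–57.

Bibinger, M., Hautsch, N., Malec, P., and Reiß, M. (2014), "Estimating the Quadratic Covariation Matrix From Noisy Observations: Local Method of Moments and Efficiency," *Annals of Statistics*, 42, 1312–1346.

Chavel, I., and Feldman, E. A. (1988), "Spectra of Manifolds Less a Small Domain," *Duke Mathematical Journal*, 56, 399–414.

Chen, D., Mykland, P. A., and Zhang, L. (2020), "The Five Trolls Under the Bridge: Principal Component Analysis With Asynchronous and Noisy High Frequency Data," *Journal of the American Statistical Association*, 115, 1960–1977.

Chen, R. Y. (2024), "'Sound and Fury': Nonlinear Functionals of Volatility Matrix in the Presence of Jump and Noise," arXiv:2404.00606.

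Damask, J. (2020), "A Consistently Oriented Basis for Eigenanalysis," arXiv:1912.12983.

Gloter, A., and Jacod, J. (2001), "Diffusions With Measurement Errors. I. Local Asymptotic Normality," *ESAIM: Probability and Statistics*, 5, 225–242.

Goldberg, L., Papanicolaou, A., and Shkolnik, A. (2017), "The Dispersion Bias," arXiv:1711.05360.

Herzberg, G., and Longuet-Higgins, H. C. (1963), "Intersection of Potential Energy Surfaces in Polyatomic Molecules," *Discussions of the Faraday Society*, 35, 77–82.

Kong, X.-B. (2018), "On the Systematic and Idiosyncratic Volatility With Large Panel High-Frequency Data," *Annals of Statistics*, 46, 1077–1108.

Lee, S., Zou, F., and Wright, F. A. (2010), "Convergence and Prediction of Principal Component Scores in High-Dimensional Settings," *Annals of Statistics*, 38, 3605–3629.

Mykland, P. A., Zhang, L., and Chen, D. (2019), "The Algebra of Two Scales Estimation, and the S-TSRV: High Frequency Estimation That Is Robust to Sampling Times," *Journal of Econometrics*, 208, 101–119.

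Pelger, M. (2019), "Large-Dimensional Factor Modeling Based on High-Frequency Observations," *Journal of Econometrics*, 208, 23–42.

Revuz, D., and Yor, M. (1999), *Continuous Martingales and Brownian Motion* (3rd ed.), Berlin: Springer.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

Smolyak, S. A. (1963), "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions," *Soviet Mathematics Doklady*, 4, 240–243.

Spitzer, F. (1958), "Some Theorems Concerning 2-Dimensional Brownian Motion," *Transactions of the American Mathematical Society*, 87, 187–197.

von Neumann, J., and Wigner, E. (1929), "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen," *Physikalische Zeitschrift*, 30, 467–470.

Yu, Y., Wang, T., and Samworth, R. J. (2015), "A Useful Variant of the Davis–Kahan Theorem for Statisticians," *Biometrika*, 102, 315–323.
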